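\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,natbib}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tO}{\widetilde O}
\newcommand{\U}{\mathcal U}
\newcommand{\K}{\mathcal K}
\newcommand{\done}{\hfill$\Box$\medskip}
\begin{document}

\begin{center}{\large\bf
The Exact Minimax Rate for a Treatment Effect in Identified Single-Index Models with Many Covariates of Unknown Distribution}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Single-index models are used in observational studies to guard against a wrong link function while escaping the curse of dimensionality. We determine how many covariates they can carry. The treatment effect is the coefficient of a partially linear model. The propensity score and the outcome regression have well-identified indices, not necessarily sparse, and unknown links with bounded derivatives and H\"older smoothness $s>1$. The errors and the $p$ covariates are sub-Gaussian, and one covariate that enters both indices has a H\"older continuous conditional density. The covariate distribution is unknown, and all other covariates may be discrete. For $p\le n^{1-\eta}$, with any fixed $\eta>0$, we prove that the minimax rate is $n^{-1/2}+\{p/(n\log n)\}^{s}$. Root-$n$ estimation is possible if and only if $p=O(n^{1-1/(2s)}\log n)$, which is far beyond the usual restriction $p=o(\sqrt n)$. When $p$ is of smaller order than this threshold, our estimator has the same normal limit as Robinson's estimator with both nuisance functions known. Links of unequal smoothness are also covered.
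\end{abstract}

\noindent{\bf Keywords}: Bias correction, Minimax rate, Observational studies, Propensity score, Single-index model

\noindent{\bf MR Subject Classification } 62G08, 62G20, 62C20

\section{Introduction}
A comparison of treated and untreated subjects in an observational study has a causal meaning only after adjustment for confounders, through the outcome regression, the propensity score \citep{RR} or both. Investigators therefore want to include many covariates. They also want to avoid parametric assumptions, whose failure can cause large biases \citep{KS}. The two wishes conflict, because nonparametric adjustment breaks down with even a moderate number of covariates.

Single-index models offer a compromise. \cite{YZC} modelled both nuisance functions as unknown functions of linear indices, fitted them by Hermite sieves, and inserted the fits into the estimator of \cite{Rob}. \cite{HGO} developed a related method. The theory in these articles keeps the number $p$ of covariates fixed, so it does not say how far the curse of dimensionality has been removed. Without sparsity each nuisance estimator has an error of order $\sqrt{p/n}$ at best. The standard argument, which bounds the bias by the product of the two errors \citep{DML}, then requires $p=o(\sqrt n)$.

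This restriction has been overcome when more is known about the model. With known links, \cite{CW} and \cite{CLM} allow $p$ to be proportional to $n$, mainly for Gaussian covariates. The latter authors raise the extension to unknown links. For smooth parametric estimating equations, the jackknife reaches dimensions of about $n^{2/3}$ \citep{Lin}. A known $s$-smooth functional of a $p$-dimensional Gaussian mean can be estimated at the rate $n^{-1/2}+(p/n)^{s/2}$ \citep{KZ}. With an unknown link, \cite{Bel} and \cite{SUI} obtained inference on the index for $p$ proportional to $n$, again for Gaussian covariates. These results do not cover the situation for which single-index adjustment was proposed, where the links and the covariate distribution are all unknown.

In this article, we find the exact minimax rate in that situation. We assume a constant treatment effect, well-identified indices, sub-Gaussian errors and covariates, and one covariate with a H\"older continuous conditional density. If both links have bounded derivatives and smoothness $s>1$, and $p\le n^{1-\eta}$, the rate is
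\[
\frac1{\sqrt n}+\Big(\frac{p}{n\log n}\Big)^{s}.
\]
Links with three bounded derivatives thus permit root-$n$ estimation with $n^{5/6}\log n$ covariates, and with no larger order. The lower bound holds even if the covariates are known to be standard normal, so ignorance of their distribution costs nothing in rate. The estimator needs only a range for $s$, and below the threshold it yields valid confidence intervals. We also show that the identification condition is what makes this possible. Without it, root-$n$ estimation fails beyond the order $\sqrt n$ however smooth the links are.

The main step is to construct an estimator of a single-index regression function whose \emph{bias} is much smaller than its error. We run a Gauss--Newton iteration in which each step is fed many independent copies of the preceding iterate. The expectation of the iterates then follows the noiseless iteration, while the variance of each linear functional remains of order $1/n$.

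Several ingredients are borrowed. Replacing powers by products of independent estimators underlies higher-order influence functions \citep{HOIF} and the Taylor estimators of \cite{KL}. A logarithmic gain from unbiased estimation of band-limited functions goes back to \cite{LNS}. Repeated smoothing of residuals is twicing \citep{NHR}, and fitting the nuisance functions on separate samples follows \cite{NR}. \cite{SUI} treated the error in the index as a measurement error to be deconvolved. The paired perturbations in our lower bound are in the spirit of \cite{RTLV}, but here they are hidden by the uncertainty about the index.

Section 2 describes the models and the estimator. Section 3 states the upper and lower bounds. Section 4 verifies the identification condition for a class of non-Gaussian designs, and Section 5 concludes. All proofs are in the Appendix.

\section{Semiparametric regression and inference procedures}
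\subsection{Semiparametric regression model}
We observe $n$ independent copies of an outcome $Y$, a binary treatment $D$ and covariates $X=(X_1,\ldots,X_p)^\top$, where $p\ge2$ may depend on $n$. Suppose that
\begin{equation}\label{plm}
Y=\alpha D+r(X)+\epsilon,\qquad E[\epsilon|D,X]=0 .
\end{equation}
Write $\pi(X)=E[D|X]$, $\mu(X)=E[Y|X]$, $V=D-\pi(X)$ and $\Psi=E[V^2]$. The treatment model is $\pi(x)=g_1(x^\top\beta_0)$. For the outcome we consider two models, and attach an exponent $s_*$ to each:
\begin{align*}
\text{Model A:}&\quad \mu(x)=g_2(x^\top\gamma_0), & s_*&=s_1+\min(s_1,s_2);\\
\text{Model B:}&\quad r(x)=g_2(x^\top\gamma_0), & s_*&=s_1+s_2 .
\end{align*}
Here $s_j$ is the smoothness of $g_j$. Model A is that of \cite{YZC}, with the logistic transformation absorbed into $g_1$. In Model B the mean outcome within each treatment group is a single-index function.

The indices are normalized to lie in $\Theta=\{\theta:\theta_1=1,\ \|\theta\|\le L\}$. Put $W=(0,X_2,\ldots,X_p)^\top$, so that $X^\top\theta=X_1+W^\top\theta$. For $s>1$ and $q=\lceil s\rceil-1$, let $\mathcal H(s,L)$ be the class of functions on $\mathbb R$ with
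\[
|g(0)|\le L,\qquad \max_{1\le j\le q}\|g^{(j)}\|_\infty\le L,\qquad |g^{(q)}(u)-g^{(q)}(u')|\le L|u-u'|^{s-q}.
\]

\subsection{Inference procedures}
Steps 1--4 fit one regression $E[R|X=x]=m(x)=g(x^\top\theta_0)$ with a link of smoothness $s$, where $R$ stands for $D$ or $Y$. They use a fixed fraction of the sample. With the constants $\tau,\underline s,\bar s$ of Section 3, define
\begin{gather*}
\bar p=\max(p,\sqrt n),\qquad \delta=\sqrt{\bar p/n},\qquad h=\delta/\sqrt{\log n},\\
\kappa=\min(\tau,\underline s-1)/3,\qquad T=\lceil(\bar s+1)/\kappa\rceil,\qquad J=\lceil\log^4n\rceil .
\end{gather*}
Two small constants $\ell_0,c_*\in(0,1)$ are fixed in the proofs. Let $K$ be a real even function whose Fourier transform is infinitely differentiable, equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Put $K_k(u)=kK(ku)$. Then $K_{2k}*K_k=K_k$.

\medskip\noindent{\it Step 1: pilot estimators.}
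Set aside three subsamples with sizes proportional to $n$, together called the pilot sample. On the first, clip $R$ at $\pm\log n$ and fit $\phi(x^\top\theta)$ by least squares. Here $\theta$ ranges over a minimal $\delta$-net of $\Theta$. The function $\phi$ ranges over a minimal uniform $\delta$-net of the $L$-Lipschitz functions that have $|\phi(0)|\le L$ and are constant on each side of $[-\log n,\log n]$. Call the fitted index $\tilde\theta$.

On the second subsample, sort the values $X_i^\top\tilde\theta$ into bins of length $\delta$ covering $[-\log n,\log n]$. Let $\tilde f$ be the histogram density estimate, zero outside the bins, and let $\tilde\xi(u)$ be the mean of $W$ in the bin of $u$. Among the $L$-Lipschitz functions with $|\tilde g(0)|\le L$, choose $\tilde g$ to minimize the largest distance between its value at a bin midpoint and the bin mean of $R$, over the bins with $\tilde f\ge1/(2\log n)$. Put
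\begin{gather*}
\tilde d(u)=\{\tilde g(u+\sqrt\delta)-\tilde g(u)\}/\sqrt\delta,\qquad \varphi(t)=\min\{1,(t/\ell_0-1)_+\},\\
Z=\varphi(\tilde f(X^\top\tilde\theta))\,\tilde d(X^\top\tilde\theta)\,\{W-\tilde\xi(X^\top\tilde\theta)\}.
\end{gather*}
Let $\tilde A$ be the mean of $\tilde d(X^\top\tilde\theta)ZW^\top$ on the third subsample. Such matrices are regarded as operators on $\{v:v_1=0\}$, and an inverse that does not exist is replaced by zero.

\medskip\noindent{\it Step 2: evaluating a function at the mean of a random index.}
Given independent copies $\hat\theta_1,\ldots,\hat\theta_{2J}$ of an index estimator, an analytic function $F$ and $y\in\mathbb R^p$, define
\begin{equation}\label{U}
\U F(y)=\sum_{j=0}^J\frac{F^{(j)}(y^\top\tilde\theta)}{j!}\binom{2J}{j}^{-1}
\sum_{I\subset\{1,\ldots,2J\},\,|I|=j}\ \prod_{i\in I}y^\top(\hat\theta_i-\tilde\theta).
\end{equation}
Given the pilot sample, this is unbiased for a Taylor approximation of $F(y^\top E\hat\theta_1)$.

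\medskip\noindent{\it Step 3: the smoother.}
Its inputs are a frequency $k$, a trimming level $\ell$, a sample size $N$, and $T+1$ independent groups of $2J$ copies of an index estimator. Let $\U_t$ be (\ref{U}) computed from group $t$, and let $\rho_t(x)=1\{\tilde f(x^\top\tilde\theta)\ge t\ell\}/\tilde f(x^\top\tilde\theta)$. Start from $\hat m_0=\U_0(\tilde g*K_k)$ and, for $t=1,\ldots,T$, put
\begin{equation}\label{sm}
\hat m_t(x)=\hat m_{t-1}(x)+\frac1N\sum_i\U_tK_{2^tk}(x-X_i)\,\rho_t(X_i)\{R_i-\hat m_{t-1}(X_i)\}.
\end{equation}
Each sum runs over $N$ new observations. The output is $\hat m_T$.

\medskip\noindent{\it Step 4: the branching iteration.}
Let $\hat\theta^{(0)}_N=\tilde\theta$. To define $\hat\theta^{(j)}_N$, compute $2J(T+1)$ copies of $\hat\theta^{(j-1)}_{\lceil N/J\rceil}$ from the same pilot sample and otherwise disjoint data. Run Step 3 on them with $k=\delta^{-1+\kappa/(2\bar s)}$ and $\ell=\ell_0/(T+1)$. With $N$ further observations, put
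\begin{equation}\label{gn}
\hat\theta^{(j)}_N=(\text{mean of the copies})+\tilde A^{-1}\frac1N\sum_iZ_i\{R_i-\hat m_T(X_i)\}.
\end{equation}
Finally, take $2J(T+1)$ copies of $\hat\theta^{(T)}_{\lceil N/J\rceil}$ and let $\hat\theta$ be their mean. Let $\hat m$ be the output of Step 3 on these copies with $k=c_*/h$ and $\ell=1/\log n$. It will be used on the set
\[
\tilde S=\{x:\tilde f(x^\top\tilde\theta)\ge(T+1)/\log n\}.
\]
By induction, the construction needs at most $(5T+5)^{T+1}N$ observations besides the pilot sample when $N\ge J^{T+1}$. We therefore take the top-level $N$ proportional to $n$.

\medskip\noindent{\it Step 5: the treatment effect.}
Split the sample into halves, and each half into three blocks. In Model A, use the three blocks to fit $\hat\pi$, a second copy $\hat\pi'$, and $\hat\mu$. In Model B, set $\hat\pi'=0$ and let $\hat\mu$ be the fit of $r$ from the untreated subjects of the third block. For subject $i$, let $\hat\pi_i,\hat\pi_i',\hat\mu_i$ be the fits from the other half evaluated at $X_i$, and let $\chi_i$ indicate that $X_i$ lies in all of their sets $\tilde S$. The estimator and its standard error are
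\begin{equation}\label{est}
\hat\alpha_n=\frac{\sum_i\chi_i(D_i-\hat\pi_i)(Y_i-\hat\mu_i)}{\sum_i\chi_i(D_i-\hat\pi_i)(D_i-\hat\pi_i')},\qquad
\widehat{\rm se}=\frac{\{\sum_i\chi_i(D_i-\hat\pi_i)^2\hat\epsilon_i^2\}^{1/2}}{|\sum_i\chi_i(D_i-\hat\pi_i)(D_i-\hat\pi_i')|},
\end{equation}
where $\hat\epsilon_i=Y_i-\hat\mu_i-\hat\alpha_n(D_i-\hat\pi_i')$.

\section{Asymptotic properties}
Fix $L,\lambda>0$, $\tau\in(0,1]$, $1<\underline s\le\bar s$ and $\eta\in(0,1/2]$. We work in Model A or Model B under the following conditions.
\begin{itemize}
\item[C1] $E\exp\{(v^\top X)^2/L^2\}\le2$ for all unit vectors $v$. The conditional density of $X_1$ given $W$ satisfies $f(x|w)\le L$ and $|f(x|w)-f(x'|w)|\le L|x-x'|^\tau$.
\item[C2] $\beta_0,\gamma_0\in\Theta$, and $g_j\in\mathcal H(s_j,L)$ with $s_j\in[\underline s,\bar s]$ for $j=1,2$.
\item[C3] For $(g,\theta_0)=(g_1,\beta_0)$ and $(g_2,\gamma_0)$, all $\theta\in\Theta$ and all $v$ with $v_1=0$,
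\begin{align*}
E[\Var\{g(X^\top\theta_0)|X^\top\theta\}]&\ge\lambda\|\theta-\theta_0\|^2,\\
E[g'(X^\top\theta_0)^2\Var(v^\top X|X^\top\theta_0)]&\ge\lambda\|v\|^2 .
\end{align*}
\item[C4] $|\alpha|\le L$, $\Psi\ge\lambda$ and $E[\exp(\epsilon^2/L^2)|D,X]\le2$. In Model B, also $\pi\le1-\lambda$.
\item[C5] $p\le n^{1-\eta}$.
\end{itemize}
All statements below are uniform over the distributions that satisfy the conditions. Constants $C$, as well as $\ell_0$ and $c_*$, depend only on $L,\lambda,\tau,\underline s,\bar s,\eta$, the kernel and the splitting fractions. In particular, the estimator does not use $s_1$ or $s_2$.

\begin{remark}
A continuous covariate with a nonzero coefficient is the classical requirement in single-index models \citep{Ich}. Condition C1 imposes only a tail bound on the other covariates, and $\tau$ may be arbitrarily small. Condition C2 allows unbounded links and unbounded logits, though not the faster than linear growth permitted by \cite{YZC}. Condition C3 says that the least squares criterion identifies each index and has a nonsingular information matrix. Condition C4 allows heteroscedastic errors and, in Model A, propensity scores arbitrarily close to zero and one.
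\end{remark}

The first two theorems concern any one of the fitted regressions.

\begin{theorem}\label{t1}
Under Conditions C1--C5, for every nonrandom unit vector $v$,
\[
v^\top(\hat\theta-\theta_0)=O_p(n^{-1/2}+\delta^{s+\kappa/2}).
\]
In particular, each index coefficient is estimated at the root-$n$ rate if $s\ge2$ and $p\le n^{1-1/s}$.
\end{theorem}

\begin{theorem}\label{t2}
Under Conditions C1--C5, with probability tending to one the following holds conditionally on the pilot sample. There are a nonrandom set $S\subset\tilde S$, with $P(X\notin S)=o(1)$ and $P(X\in\tilde S\setminus S)=o(1/n)$, and a random function $m^\circ$, with $P(m^\circ\ne\hat m)=o(1)$, such that
\begin{gather*}
\sup_{x\in S}|Em^\circ(x)-m(x)|\le Ch^s,\qquad \sup_{x\in S}E\{m^\circ(x)-m(x)\}^2\le\delta^{3/2},\\
\Var\Big(\int_Sm^\circ\psi\,dP_X\Big)\le\frac{1}{n\sqrt\delta}\int\psi^2dP_X\quad\text{for all }\psi\in L^2(P_X).
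\end{gather*}
\end{theorem}

The next two theorems are the main results.

\begin{theorem}\label{t3}
Under Conditions C1--C5,
\[
\hat\alpha_n-\alpha=\frac1{n\Psi}\sum_{i=1}^nV_i\epsilon_i+o_p(n^{-1/2})+O_p\Big\{\Big(\frac p{n\log n}\Big)^{s_*/2}\Big\}.
\]
If also $p=o(n^{1-1/s_*}\log n)$ and $E[V^2\epsilon^2]$ is bounded away from zero, then $(\hat\alpha_n-\alpha)/\widehat{\rm se}$ converges in distribution to $N(0,1)$.
\end{theorem}

\begin{theorem}\label{t4}
Fix $s_1,s_2>1$. Let $L$ be sufficiently large and then $\lambda$ sufficiently small. There is $c>0$ such that, for all large $n$ and all $p\ge2$,
\[
\inf_{\check\alpha}\sup_PP(|\check\alpha-\alpha|\ge c\,r_n)\ge\frac14,\qquad r_n=\frac1{\sqrt n}+\Big\{\frac{\min(p,n)}{n\log n}\Big\}^{s_*/2}.
\]
The infimum is over all estimators, and the supremum is over the distributions with $X\sim N(0,I_p)$ that satisfy Conditions C1--C4. If Condition C3 is dropped and $\sqrt n\le p\le n^{1-\eta}$, the same bound holds with $p/n$ in place of $r_n$.
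\end{theorem}
The four theorems are proved in the Appendix.

\begin{remark}
By Theorems \ref{t3} and \ref{t4}, $r_n$ is the minimax rate in probability for $p\le n^{1-\eta}$. Taking $\eta<1/s_*$ shows that, under Conditions C1--C4, root-$n$ estimation is possible if and only if
\[
p=O(n^{1-1/s_*}\log n).
\]
If $p$ is of smaller order and $E[\epsilon^2|D,X]=\sigma^2$, the asymptotic variance is $\sigma^2\Psi^{-1}$, the value given by \cite{YZC} for fixed $p$. If $p$ is proportional to $n$, no estimator converges uniformly faster than $(\log n)^{-s_*/2}$. The root-$n$ results for known links in that regime therefore do not extend to unknown links of finite smoothness.
\end{remark}

\section{An example with discrete covariates}
Condition C3 must hold with a constant that does not decrease with $p$. For increasing links this follows from elementary assumptions.

\begin{proposition}\label{p1}
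Assume Conditions C1 and C2, and suppose that $\Var(v^\top X)\ge c\|v\|^2$ whenever $v_1=0$, where $c>0$. Suppose that $f(u|w)$, $g_1'(u)$ and $g_2'(u)$ are bounded below by a positive continuous function $\underline f(u)$. Then Condition C3 holds with $\lambda$ depending only on $c$, $L$ and $\underline f$.
\end{proposition}

For instance, let $X_2,\ldots,X_p$ be centered binary indicators, with any dependence that keeps their joint distribution sub-Gaussian and their covariance matrix bounded below. Let $X_1$ be an unknown bounded function of them plus independent standard normal noise. Let the links be any fixed functions with positive first derivative and bounded derivatives of all positive orders, such as the logistic and normal distribution functions. Under Condition C4, Theorem \ref{t3} gives root-$n$ estimation with $n^{1-\eta}$ covariates for any $\eta>0$, without knowledge of the links or of the covariate distribution.

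\section{Concluding remarks}
With well-identified indices and unknown links, the number of covariates that can be adjusted for at the root-$n$ rate is determined by the smoothness of the links. The obstacle is an oscillation of the two links at a frequency of order $\sqrt{n\log n/p}$. It confounds the treatment effect, and the index cannot be located precisely enough to detect it. Lower frequencies can be corrected for, even when the covariate distribution is unknown.

Our estimator is designed to establish this boundary. It splits the sample into many pieces, its tuning uses the constants in the conditions, and its pilot index requires a global search. We make no claim about its finite-sample performance. We have also not proved a matching upper bound for $p=n^{1-o(1)}$, nor treated heterogeneous treatment effects.

\appendix
\section{Appendix: proofs}
Throughout, $n$ is large. We write $\tO(a)$ for a quantity bounded by $Ca(\log n)^C$, and call a quantity \emph{negligible} if it is smaller than every fixed power of $1/n$. Under Condition C5, $n^{-1/4}\le\delta\le n^{-\eta/2}$, so any positive power of $\delta$ absorbs logarithms. The norm and inner product of $L^2(P_X)$ are $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$.

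We use three standard consequences of Bernstein's inequality and a net of the sphere \citep[Chapters 2 and 4]{Ver}. Suppose the unit projections of $\zeta,\zeta'\in\mathbb R^p$ have sub-Gaussian norm at most $M$. Then each of the following holds with probability at least $1-Ce^{-\bar p}$:
\begin{itemize}
\item $\|\zeta\|\le CM\sqrt{\bar p}$;
\item the mean of $N$ independent copies of $\zeta$ is within $CM\sqrt{\bar p/N}$ of $E\zeta$;
\item for $N\ge\bar p$, the mean of $N$ independent copies of $\zeta\zeta'^\top$ is within $CM^2\sqrt{\bar p/N}$ of its expectation in operator norm.
\end{itemize}

Sections A.1--A.3 use only Conditions C1--C3 and C5, and that $R-m(X)$ is sub-Gaussian given $X$. They also apply to the fit of $r$ in Model B, with the same $\Theta$ and other constants. Indeed, the law of $X$ given $D=0$ has a density in $[\lambda,1/\lambda]$ with respect to $P_X$. Its conditional density $f(x_1|w)\{1-\pi(x)\}/P(D=0|W=w)$ is bounded and $\tau$-H\"older. The left sides in Condition C3 are infima of expected squares over functions of an index, so they change by bounded factors. The conclusions transfer back to $P_X$ through the bounded density ratio. From a block of size $n'$ we use the first $\lfloor\lambda n'/2\rfloor$ untreated subjects, which exist with probability tending to one.

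\subsection{The pilot estimators}
For $\theta$ with $\theta_1=1$, let $U_\theta=X^\top\theta$, let $f_\theta$ be its density, and let $\xi_\theta(u)=E[W|U_\theta=u]$. Then
\[
f_\theta(u)=Ef(u-W^\top\theta|W),\qquad f_\theta(u)\xi_\theta(u)=E[Wf(u-W^\top\theta|W)].
\]
By Condition C1, both functions are bounded and $\tau$-H\"older jointly in $(u,\theta)$, with constants free of $p$. For the second, take inner products with unit vectors. Splitting according to whether $|U_\theta|\le t^{-1/2}$ gives, for bounded $\theta$,
\begin{equation}\label{low}
P\{f_\theta(U_\theta)<t\}\le C\sqrt t .
\end{equation}
Define $\mathcal N=\{\theta:\theta_1=1,\ \|\theta-\theta_0\|\le\delta\log^2n\}$ and
\[
Z_\theta=\varphi(f_\theta(U_\theta))g'(U_\theta)\{W-\xi_\theta(U_\theta)\},\qquad A=E[g'(U_{\theta_0})Z_{\theta_0}W^\top].
\]
Note that $E[Z_\theta|U_\theta]=0$. The matrix $A$ is the information matrix of Condition C3 with the extra weight $\varphi$. By (\ref{low}) and the Cauchy--Schwarz inequality, its smallest eigenvalue is at least $\lambda-C\ell_0^{1/4}$. We fix $\ell_0$ so that this is at least $\lambda/2$.

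\begin{lemma}\label{l1}
With probability tending to one, the pilot estimators satisfy:
\begin{itemize}
\item[(a)] $\tilde\theta\in\mathcal N$ and $\|\tilde f-f_{\theta_0}\|_\infty\le\delta^\kappa$;
\item[(b)] on $\{\tilde f\ge1/\log n\}$, $|\tilde g-g|=\tO(\delta)$, $|\tilde d-g'|\le\delta^\kappa$ and $\|\tilde\xi-\xi_{\theta_0}\|\le\delta^\kappa$;
\item[(c)] $\|v^\top(Z-Z_\theta)\|_2\le C\delta^\kappa$ for all $\theta\in\mathcal N$ and unit $v$, and $\|\tilde A-A\|\le C\delta^\kappa$.
\end{itemize}
\end{lemma}
{\it Proof.} The class searched in Step 1 has log-cardinality at most $C\bar p\log n$, since $1/\delta\le\bar p$. It contains a function within $C\delta$ of $m$ in $L^2$, and clipping changes the regression function negligibly in $L^2$. Each excess squared loss is bounded by $C\log^2n$, and its variance is at most $C\log^2n$ times its mean. By Bernstein's inequality and a union bound, the squared $L^2$ error of the fit is at most $C\delta^2\log^3n$ with probability $1-o(1)$. Condition C3 then gives $\tilde\theta\in\mathcal N$.

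Condition on $\tilde\theta$. We have $(n\delta)^{-1/2}\le\delta$, so Bernstein's inequality and H\"older continuity give $\|\tilde f-f_{\theta_0}\|_\infty=\tO(\delta^\tau)$. This includes the region outside the bins, which has negligible probability.

A bin with $\tilde f\ge1/(2\log n)$ contains at least $n\delta/(C\log n)$ observations and has probability at least $1/n$. Conditioning on such a bin increases sub-Gaussian norms by at most $C\sqrt{\log n}$. Hence, simultaneously over these bins, the means of $R$ and $W$ are within $\tO(\delta)$ and $\tO(\{\bar p/(n\delta)\}^{1/2})=\tO(\sqrt\delta)$ of their expectations. For $u$ in the bin, these expectations are $g(u)+\tO(\delta)$ and $\xi_{\theta_0}(u)+\tO(\delta^\tau)$. Since $g$ competes in the definition of $\tilde g$, we get $|\tilde g-g|=\tO(\delta)$ on these bins. If $\tilde f(u)\ge1/\log n$, both $u$ and $u+\sqrt\delta$ lie in such bins, so $|\tilde d(u)-g'(u)|=\tO(\delta^{\min(1,s-1)/2})$. This proves (a) and (b).

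For $\theta\in\mathcal N$, we have $|X^\top(\theta-\tilde\theta)|\le2\delta\log^3n$ outside an event of negligible probability. When this holds, $\tilde f(U_{\tilde\theta})=f_\theta(U_\theta)+O(\delta^\kappa)$. If moreover $Z$ or $Z_\theta$ is nonzero, both densities exceed $\ell_0/2$, so $\|\xi_\theta(U_\theta)\|\le C$ and (b) gives $|v^\top(Z-Z_\theta)|\le C\delta^\kappa(1+|v^\top W|)$. In all cases $|v^\top Z|+|v^\top Z_\theta|\le C(1+|v^\top W|)$. This proves the first part of (c) and shows that $Z$ is sub-Gaussian. Thus $\tilde A$ is within $C\delta$ of its conditional expectation, which is within $C\delta^\kappa$ of $A$. \done

Until the end of Section A.3 we condition on a pilot sample with these properties.

\subsection{The smoother}
In this subsection the index copies have mean $\bar\theta\in\mathcal N$ and covariance matrix $\Sigma$ with $\|\Sigma\|\le C_0J/N$, where $n/N=\tO(1)$. Constants may depend on $C_0$. Put $e=\theta_0-\bar\theta$ and
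\[
G=\{x:\|x\|\le C_1\sqrt{\bar p},\ |x^\top(\tilde\theta-\theta_0)|\le\delta\log^3n,\ |x^\top e|\le\|e\|\log n\}.
\]
For a suitable $C_1$, $P(X\notin G)$ is negligible. Let $\mathcal Y=\{x-x':x,x'\in G\}$, which contains $G$.

The function $(1+u^2)K^{(j)}(u)$ has a Fourier transform that is supported in $[-2,2]$ and bounded by $C(1+j^2)2^j$. Therefore
\begin{equation}\label{der}
|K_k^{(j)}(u)|\le(3k)^j\frac{Ck}{1+k^2u^2}\quad(j\ge0),\qquad |(\tilde g*K_k)^{(j)}|\le(3k)^j\frac Ck\quad(j\ge1).
\end{equation}

\begin{lemma}\label{l2}
Let $k\le2^T/h$, and suppose $|F^{(j)}|\le(3k)^j\Omega$ for all $j\ge1$, where $\Omega(u)$ is a constant or a multiple of $(1+k^2u^2)^{-1}$. Put $B=Ck^2\bar p/N$ and $\Omega_y=\Omega(y^\top\bar\theta)$. Uniformly in $y\in\mathcal Y$, the ratio $|E\,\U F(y)-F(y^\top\bar\theta)|/\Omega_y$ is negligible, and $\Var\,\U F(y)\le C\exp(B)\Omega_y^2$. If $y$ is a $\mathcal Y$-valued function on a space with a finite measure $\nu$, and $\|\int yy^\top d\nu\|\le C$, then
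\begin{equation}\label{weak}
\Var\int\psi\;\U F(y)\,d\nu\le C\exp(B)\frac{k^2}N\int\psi^2\Omega_y^2\,d\nu .
\end{equation}
\end{lemma}
{\it Proof.} Let $F_y(z)=\sum_{j\le J}F^{(j)}(y^\top\tilde\theta)z^j/j!$, and let $c_j(y)$ be its $j$th derivative at $z=y^\top(\bar\theta-\tilde\theta)$. For $0\le j\le J$,
\[
|c_j(y)-F^{(j)}(y^\top\bar\theta)|\le(3k)^j\Omega(y^\top\tilde\theta)\sum_{i>J-j}\frac{(3k|z|)^i}{i!}
\le(6k)^j\,2^{-J}\exp(6k|z|)\,\Omega(y^\top\tilde\theta).
\]
Here $k|z|\le C\log^{7/2}n$, $J\ge\log^4n$ and $\Omega(y^\top\tilde\theta)\le2(1+k^2z^2)\Omega_y$. So the right side is a negligible multiple of $(6k)^j\Omega_y$. Since $E\,\U F(y)=c_0(y)$, the first claim follows. Also $|c_j(y)|\le2(6k)^j\Omega_y$ for $j\ge1$.

Expanding each product in (\ref{U}) about its mean gives
\[
\U F(y)=\sum_{j=0}^J\frac{c_j(y)}{j!}\binom{2J}j^{-1}\sum_{|I|=j}\prod_{i\in I}y^\top(\hat\theta_i-\bar\theta).
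\]
Products belonging to different sets $I$ are uncorrelated. Hence
\[
\operatorname{Cov}\{\U F(y),\U F(y')\}=\sum_{j=1}^J\frac{c_j(y)c_j(y')}{(j!)^2}\binom{2J}j^{-1}(y^\top\Sigma y')^j .
\]
The variance bound follows from $\binom{2J}j\ge J^j/j!$ and $y^\top\Sigma y\le CJ\bar p/N$.

For (\ref{weak}), write $(y^\top\Sigma y')^{j-1}=\sum_ab_a(y)b_a(y')$, where the $b_a$ are the entries of $(\Sigma^{1/2}y)^{\otimes(j-1)}$. For any function $\phi$,
\begin{align*}
\iint\phi\phi'(y^\top\Sigma y')^jd\nu\,d\nu'&=\sum_a\Big\|\Sigma^{1/2}\int\phi\,b_a(y)\,y\,d\nu\Big\|^2\\
&\le C\|\Sigma\|\int\phi^2\sum_ab_a(y)^2d\nu\le\frac C{\bar p}\Big(\frac{CJ\bar p}N\Big)^j\int\phi^2d\nu .
\end{align*}
Take $\phi=\psi c_j(y)$ and sum over $j$. This gives the factor $C\{\exp(B)-1\}/\bar p\le C\exp(B)k^2/N$. \done

Let $m^\circ_t$ be defined by (\ref{sm}) with $\rho_t1_G$ in place of $\rho_t$. Put $\Delta_t=m_t^\circ-m$, $S_t=\{x\in G:\tilde f(x^\top\tilde\theta)\ge t\ell\}$ and
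\[
Q_t^2=\sup_{x\in S_{t+1}}E\Delta_t(x)^2,\qquad
\Gamma_t^2=\sup\{\Var\langle\Delta_t,\psi\rangle:\|\psi\|_2\le1,\ \psi=0\text{ off }S_{t+1}\}.
\]

\begin{lemma}\label{l3}
Let $\delta^{-1/2}\le k\le1/h$, $1/\log n\le\ell\le1$ and $H=\ell^{-1}\exp(k^2\bar p/N)$.
\begin{itemize}
\item[(a)] There is a function $\phi$ with $\|\phi\|_\infty\le C(k^{-s}+\|e\|\log n)$ such that, on $S_{T+1}$,
\[
m(x)-Em_T^\circ(x)=g(x^\top\theta_0)-g(x^\top\bar\theta)+\phi(x^\top\bar\theta)+\tO(\delta^{s+1}).
\]
\item[(b)] $Q_T\le CH^C\{k^{-1}+\tO(\delta)\}$ and $\Gamma_T\le CH^CN^{-1/2}\{1+\tO(k\delta)\}$.
\end{itemize}
\end{lemma}
{\it Proof.} (a) Write $\bar u=x^\top\bar\theta$. By Lemma \ref{l1},
\begin{equation}\label{dens}
|\tilde f(x^\top\tilde\theta)-f_{\bar\theta}(\bar u)|\le2\delta^\kappa=o(\ell)\quad\text{on }G,
\end{equation}
so $\rho_t(x)f_{\bar\theta}(\bar u)\le2$ on $G$. Consequently the operator
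\[
\K_t\psi(x)=E[K_{2^tk}(\bar u-X^\top\bar\theta)\rho_t(X)1_G(X)\psi(X)]
\]
maps $\psi$ to a function of $\bar u$ that is bounded on $\mathbb R$ by $C\sup_{S_t}|\psi|$.

In (\ref{sm}), the $t$th group of copies, the $t$th sample and $m^\circ_{t-1}$ are independent. Also $|\bar u|\le2\log n$ on $S_1$, so all the mean functions involved are $O(\log n)$ there. Lemma \ref{l2} and (\ref{der}) therefore give, up to a negligible error on $G$,
\[
m-Em_T^\circ=(I-\K_T)\cdots(I-\K_1)\{m-(\tilde g*K_k)(\bar u)\}.
\]
The function in braces is the sum of three terms:
\[
g(x^\top\theta_0)-g(\bar u),\qquad (g-g*K_k)(\bar u),\qquad \phi_0(\bar u)=\{(g-\tilde g)*K_k\}(\bar u).
\]
The first is bounded by $L\|e\|\log n$ on $G$. The second is $O(k^{-s})$ by Taylor's formula, because $K$ has integral one and all its moments of positive order vanish. The image of these two terms is thus $g(x^\top\theta_0)-g(\bar u)+\phi(\bar u)$, with $\phi$ as stated.

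It remains to bound $\phi_T$, where $\phi_t=(I-\K_t)\phi_{t-1}$. Let
\[
a_t(u)=f_{\bar\theta}(u)E[\rho_t(X)1_G(X)|U_{\bar\theta}=u]\in[0,2].
\]
Then $\K_t\phi_{t-1}=K_{2^tk}*(a_t\phi_{t-1})$. Since $K_{2^tk}*K_{2^{t-1}k}=K_{2^{t-1}k}$, induction gives
\begin{equation}\label{twice}
\phi_t=K_{2^tk}*\{(1-a_t)\phi_{t-1}\},\qquad |\phi_t(u)|\le C(\log n+|u|).
\end{equation}
Let $I_t=\{u:f_{\bar\theta}(u)\ge(t+\frac12)\ell\}$, which lies in $[-2\log n,2\log n]$, and evaluate (\ref{twice}) at $u\in I_t$. The points $u'$ with $|u'-u|>k^{-1/2}$ contribute negligibly, because $K$ decays faster than any power. The other points have $f_{\bar\theta}(u')\ge(t+\frac14)\ell$. They lie in $I_{t-1}$ and, by (\ref{dens}), satisfy
\[
|1-a_t(u')|\le C\delta^\kappa/\ell+P(X\notin G|U_{\bar\theta}=u').
\]
The integral of the last term over these points is at most $P(X\notin G)/\ell$, which is negligible. Hence $\sup_{I_t}|\phi_t|\le\tO(\delta^\kappa)\sup_{I_{t-1}}|\phi_{t-1}|$ up to a negligible term, and $\sup_{I_T}|\phi_T|=\tO(\delta^{T\kappa})$. Finally, $T\kappa\ge s+1$, and $\bar u\in I_T$ for $x\in S_{T+1}$.

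(b) Apply Lemma \ref{l2} with $F=\tilde g*K_k$, $\Omega=C/k$ and $\nu$ equal to $P_X$ restricted to $G$. With Lemma \ref{l1}(b) and $\|\tilde g*K_k-\tilde g\|_\infty\le C/k$, this gives
\[
Q_0\le CH^C/k+\tO(\delta),\qquad \Gamma_0\le CH^CN^{-1/2}.
\]

Fix $t\ge1$. Let $\Omega(x,x')$ be the envelope of $K_{2^tk}$ in (\ref{der}), evaluated at $(x-x')^\top\bar\theta$. Since $f_{\bar\theta}\le L$,
\begin{equation}\label{schur}
\sup_x\int\Omega(x,x')\,dP_X(x')\le C,\qquad \sup_x\int\Omega(x,x')^2dP_X(x')\le Ck .
\end{equation}
By Schur's test, the symmetric kernel $\Omega$ defines a bounded operator on $L^2(P_X)$. For $x\in G$ put $M(x,x')=\U_tK_{2^tk}(x-x')\rho_t(x')1_G(x')$. It vanishes unless $x'\in S_t$, and $(EM^2)^{1/2}\le CH^C\Omega$ by Lemma \ref{l2}. Regarding $M$ and $\bar M=EM$ as integral operators, we have
\[
\Delta_t=(I-\bar M)\Delta_{t-1}-(M-\bar M)\Delta_{t-1}+\Xi,
\]
where $\Xi$ is the sample mean in (\ref{sm}) minus its expectation given $M$ and $\Delta_{t-1}$.

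At a point of $S_{t+1}$, the first two terms have root mean square at most $CH^CQ_{t-1}$, by independence, Minkowski's inequality and (\ref{schur}). The third has mean square at most $CH^C(1+Q_{t-1}^2)k/N$, and $k/N\le\delta^2$ because $n\delta^3\ge n^{1/4}$. Thus
\[
Q_t\le CH^C(Q_{t-1}+\delta).
\]

Now let $\|\psi\|_2\le1$ with $\psi=0$ off $S_{t+1}$, and take the inner product of each term with $\psi$. The first gives $\langle\Delta_{t-1},\psi-\bar M^*\psi\rangle$. The function $\psi-\bar M^*\psi$ vanishes off $S_t$ and has norm at most $CH^C$, so the standard deviation is at most $CH^C\Gamma_{t-1}$.

For the second term, condition on $\Delta_{t-1}$; the conditional mean is zero. Apply (\ref{weak}) on $G\times G$ with $y=x-x'$, $d\nu=\Omega\,dP_X\,dP_X$ and the test function $\psi(x)\rho_t(x')\Delta_{t-1}(x')/\Omega(x,x')$. The condition on $\int yy^\top d\nu$ follows from (\ref{schur}) and Condition C1. The variance is at most
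\[
CH^C\frac{k^2}N\,E\int\psi(x)^2\rho_t(x')^2\Delta_{t-1}(x')^2d\nu\le CH^C\frac{k^2Q_{t-1}^2}N .
\]

The third term has variance at most
\[
\frac CN(1+Q_{t-1}^2)\,E\|M^*\psi\|_2^2\le\frac{CH^C}N(1+Q_{t-1}^2),
\]
by Minkowski's inequality and Schur's test. Altogether,
\[
\Gamma_t\le CH^C\{\Gamma_{t-1}+N^{-1/2}(1+kQ_{t-1})\}.
\]
Since $T$ is fixed, the two recursions prove (b). \done

\subsection{Proofs of Theorems \ref{t1} and \ref{t2}}
We analyze a modified version of Step 4. Suppose that the modified estimator of depth $j-1$ has been defined and has mean $\bar\theta\in\mathcal N$. Form $G$ from this $\bar\theta$, and define the next estimator by multiplying every summand in (\ref{sm}) and (\ref{gn}) by $1_G(X_i)$. Modify the final smoother in the same way and call it $m^\circ$. Estimators of equal depth have the same distribution, so only $T+1$ sets $G$ occur, and they are nonrandom given the pilot sample. The modified and original procedures therefore agree outside an event of negligible probability. Every sample size $N$ that occurs satisfies $n/N=\tO(1)$.

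Let $e_j=\theta_0-E\hat\theta_N^{(j)}$ for the modified estimator. We show by induction that its mean lies in $\mathcal N$, that its covariance matrix has norm at most $C_j/N$, and that for $j\ge1$
\begin{equation}\label{contr}
\|e_j\|\le C\delta^\kappa\|e_{j-1}\|\log n+C\delta^{s+\kappa/2}.
\end{equation}
The case $j=0$ is Lemma \ref{l1}(a). Given the claim for $j-1$, the copies satisfy the assumptions of Section A.2. For the values of $k$ and $\ell$ used in (\ref{gn}), $k\delta$ is a positive power of $\delta$ and $H$ is bounded. Lemma \ref{l3}(b) gives $Q_T\le C$ and $\Gamma_T\le CN^{-1/2}$.

For a unit vector $v$, the function $\psi=1_Gv^\top\tilde A^{-1}Z$ has bounded $L^2$ norm and vanishes off $S_{T+1}$. The second term of (\ref{gn}) therefore has variance at most $C(1+Q_T^2)/N+C\Gamma_T^2\le C/N$ in the direction $v$. The mean of the copies also has variance at most $C/N$. This proves the covariance bound.

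Taking expectations in (\ref{gn}), with $e=e_{j-1}$, gives
\[
e_j=e-\tilde A^{-1}\int_GZ\,(m-Em_T^\circ)\,dP_X .
\]
Insert Lemma \ref{l3}(a), and extend the integrals of its main terms to all of $\mathbb R^p$ at negligible cost. By Taylor's formula and Lemma \ref{l1}(c),
\[
E[Z\{g(U_{\theta_0})-g(U_{\bar\theta})\}]=E[g'(U_{\theta_0})ZW^\top]e+O(\|e\|^{\min(s,2)})=Ae+O(\delta^\kappa\|e\|).
\]
Since $E[Z_{\bar\theta}|U_{\bar\theta}]=0$,
\[
\|E[Z\phi(U_{\bar\theta})]\|=\|E[(Z-Z_{\bar\theta})\phi(U_{\bar\theta})]\|\le C\delta^\kappa(k^{-s}+\|e\|\log n).
\]
Also $\|I-\tilde A^{-1}A\|\le C\delta^\kappa$ and $\delta^\kappa k^{-s}\le\delta^{s+\kappa/2}$. This proves (\ref{contr}), which in turn shows that the new mean lies in $\mathcal N$.

Iterating (\ref{contr}) $T$ times gives $\|e_T\|\le C\delta^{s+\kappa/2}$. The modified $\hat\theta$ has this bias and a covariance matrix of norm $O(1/n)$. Theorem \ref{t1} follows from Chebyshev's inequality.

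For Theorem \ref{t2}, apply Lemma \ref{l3} to the final smoother and take $S=S_{T+1}=\tilde S\cap G$. The statements about $S$ follow from (\ref{low}) and (\ref{dens}). By part (a), the bias on $S$ is at most $C(k^{-s}+\|e_T\|\log n)+\tO(\delta^{s+1})\le Ch^s$. In part (b),
\[
H^C=(\log n)^C\exp\{Cc_*^2(n/N)\log n\},
\]
where $n/N$ is bounded and $C$ does not depend on $c_*$. Fix $c_*$ so small that the exponential is at most $n^{\eta/16}\le\delta^{-1/8}$. Then $Q_T=\tO(\delta^{7/8})$ and $\Gamma_T=\tO(\delta^{-1/8}n^{-1/2})$, which give the remaining bounds. \done

\subsection{Proof of Theorem \ref{t3}}
Consider the fits from one half, and condition on their pilot samples. Replace the fits by their versions from Theorem \ref{t2}, and let $\chi$ be the indicator of the intersection of their sets $S$. With probability tending to one this does not change (\ref{est}). Put $\Delta=\hat\pi-\pi$ and
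\[
\Delta'=\hat\mu-\mu-\alpha(\hat\pi'-\pi)\ \text{ in Model A},\qquad \Delta'=\hat\mu-r\ \text{ in Model B}.
\]
The random functions $\Delta$ and $\Delta'$ are independent. In both models $Y-\hat\mu-\alpha(D-\hat\pi')=\epsilon-\Delta'$, so
\[
\hat\alpha_n-\alpha=\frac{n^{-1}\sum_i\chi_i\{V_i-\Delta(X_i)\}\{\epsilon_i-\Delta'(X_i)\}}{n^{-1}\sum_i\chi_i(D_i-\hat\pi_i)(D_i-\hat\pi_i')}.
\]
By independence and the pointwise mean square bound of Theorem \ref{t2}, the summands of the numerator differ from $V_i\epsilon_i$ by $o(1)$ in mean square. Likewise, those of the denominator differ by $o(1)$ in mean square from $V_i^2$ in Model A and from $V_iD_i$ in Model B. The denominator is thus $\Psi+o_p(1)$.

Given the fits, the numerator summands in the other half are independent with mean $\langle\chi\Delta,\Delta'\rangle$. Their average is therefore the average of $V_i\epsilon_i$, plus $\langle\chi\Delta,\Delta'\rangle$, plus $o_p(n^{-1/2})$. By independence and Theorem \ref{t2},
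\begin{gather*}
|E\langle\chi\Delta,\Delta'\rangle|=|\langle\chi E\Delta,E\Delta'\rangle|\le Ch^{s_*},\\
\Var\langle\chi\Delta,\Delta'\rangle\le\frac C{n\sqrt\delta}\big(E\|\chi\Delta'\|_2^2+\|\chi E\Delta\|_2^2\big)\le\frac{C\delta}n .
\end{gather*}
If $p\ge\sqrt n$, then $h^2=p/(n\log n)$. Otherwise $h^{s_*}=o(n^{-1/2})$, because $s_*>2$. Adding the two halves proves the expansion.

The same mean square bounds and the consistency of $\hat\alpha_n$ give $n^{-1}\sum_i\{\chi_i(D_i-\hat\pi_i)\hat\epsilon_i-V_i\epsilon_i\}^2=o_p(1)$. Hence $n\,\widehat{\rm se}^2=E[V^2\epsilon^2]/\Psi^2+o_p(1)$. Lyapunov's central limit theorem completes the proof. \done

\subsection{Proof of Theorem \ref{t4}}
{\it The distributions.} Let
\[
g(u)=\tfrac12+\tfrac14\sin u,\qquad \Lambda(u)=\tfrac12\cos u+\mathrm i\tfrac{\sqrt3}4\sin u,\qquad \zeta(u)=\operatorname{Re}\{\Lambda(u)\exp(\mathrm i\omega u)\},
\]
where $\omega\to\infty$ is chosen below. Note that $|\Lambda|^2=g(1-g)$. Let $X\sim N(0,I_p)$ and $u=X^\top\theta$, where $\theta_1=1$ and $\|\theta\|^2\le2$. Let $D$ and $Y$ be binary with
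\[
\pi=g(u)+a_1\zeta(u),\qquad \mu=g(u)+a_2\zeta(u),\qquad P(Y=1|D,X)=\mu+\alpha(D-\pi).
\]
For small $a_1,a_2$ and $|\alpha|\le1/8$, model (\ref{plm}) holds and the four cell probabilities of $(D,Y)$ given $X$ are bounded away from zero. Define $P_{1,\theta}$ by $a_1=\omega^{-s_1}$ and $\alpha=\alpha_1$, where
\[
(a_2,\alpha_1)=\begin{cases}(0,1/8)&\text{in Model A with }s_1<s_2,\\ (\omega^{-s_2},0)&\text{otherwise.}\end{cases}
\]
Define $P_{0,\theta}$ by omitting both $\zeta$ terms and taking the treatment effect
\[
\alpha_0=a_1a_2/2+\alpha_1(1-a_1^2/2).
\]
In every case $|\alpha_1-\alpha_0|\ge\omega^{-s_*}/16$.

Conditions C1, C2 and C4 hold for large $L$ and small $\lambda$, since $\omega^{-s}\zeta\in\mathcal H(s,C)$. To check Condition C3, let $g_j$ be any of the links. Its mean derivative is $c_j=Eg_j'(X^\top\theta)=\exp(-\|\theta\|^2/2)/4+o(1)\ge1/12$. For $\theta'\in\Theta$, let $z$ be the component of $\theta$ orthogonal to $\theta'$. Then $X^\top z$ is independent of $X^\top\theta'$, and Gaussian integration by parts gives $E[g_j(X^\top\theta)X^\top z]=c_j\|z\|^2$. By the Cauchy--Schwarz inequality and $\theta-\theta'=z-z_1\theta'$,
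\[
E[\Var\{g_j(X^\top\theta)|X^\top\theta'\}]\ge c_j^2\|z\|^2\ge c_j^2\|\theta-\theta'\|^2/(1+L)^2 .
\]
The second part of Condition C3 follows from $\Var(v^\top X|X^\top\theta)\ge\|v\|^2/2$ for $v_1=0$.

The term $n^{-1/2}$ comes from two distributions without $\zeta$ terms and with effects $0$ and $c'n^{-1/2}$. Their $n$-fold products have Kullback--Leibler divergence $O(c'^2)$, and hence total variation distance at most $1/2$ for small $c'$. This term dominates $r_n$ if $p<\sqrt n$. If $p>n$, we give zero coefficients to all but $n$ covariates. It remains to treat $\sqrt n\le p\le n$.

\medskip\noindent{\it Only high frequencies differ.} The cell probabilities are affine functions of $\pi$, $\mu$ and $E[DY|X]=\pi\mu+\alpha\pi(1-\pi)$. We have
\[
\zeta^2=\tfrac12g(1-g)+\tfrac12\operatorname{Re}\{\Lambda^2\exp(2\mathrm i\omega u)\}.
\]
So under $P_{1,\theta}$ the part of $E[DY|X]$ that does not oscillate with $\omega$ is $g^2+\alpha_0g(1-g)$, which is its value under $P_{0,\theta}$. Each cell probability under $P_{1,\theta}$ thus differs from that under $P_{0,\theta}$ by a bounded number of terms $c_t\exp(\mathrm itX^\top\theta)$. Here $|c_t|\le C$, $|t|\ge\omega/2$, and neither $c_t$ nor $t$ depends on $\theta$.

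\medskip\noindent{\it Replacing one observation at a time.} Give $\theta_2,\ldots,\theta_p$ independent uniform priors on $\{\pm b/\sqrt n\}$, where $b<1$ is a small constant, and set
\[
\omega^2=\frac{32\,n\log n}{b^2(p-1)} .
\]
Let $\mathbb M_i$ be the prior mixture of $P_{1,\theta}^{\,i}\times P_{0,\theta}^{\,n-i}$. Under $\mathbb M_i$ and $\mathbb M_{i-1}$, the index and the observations $O_{-i}$ other than the $i$th have the same joint law. Let $\theta'$ be drawn from the posterior given $O_{-i}$, conditionally independently of $\theta$. Factoring out the marginal density of $O_{-i}$ and integrating over the normal vector $X_i$, we obtain
\begin{align}
\|\mathbb M_i-\mathbb M_{i-1}\|_{TV}&\le C\max_tE\big|E[\exp(\mathrm itX_i^\top\theta)\,|\,O_{-i},X_i]\big|\nonumber\\
&\le C\big\{E\exp(-\omega^2\|\theta-\theta'\|^2/8)\big\}^{1/2}.\label{hyb}
\end{align}

Let $\mathcal B$ be the event that $\theta$ and $\theta'$ differ in fewer than $(p-1)/4$ coordinates. Consider a reference experiment in which $O_{-i}$ is drawn from $P_{0,(1,0,\ldots,0)}^{\,n-1}$ independently of $\theta$, and $\theta'$ is generated from $O_{-i}$ by the same rule as before. There $\mathcal B$ has probability at most $\exp\{-(p-1)/8\}$, by Hoeffding's inequality.

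The cell probabilities under $P_{0,\theta}$ are Lipschitz in $u$, and $a_j\le1/\omega$. So the chi-square divergence of one observation from the reference law is at most $C(b^2p/n+a_1^2+a_2^2)\le Cb^2p/n$, with an absolute constant $C$. The likelihood ratio of the two experiments therefore has second moment at most $\exp(Cb^2p)$. By the Cauchy--Schwarz inequality, $P(\mathcal B)\le\exp(-p/32)\le n^{-4}$ when $b$ is small enough.

Outside $\mathcal B$ we have $\|\theta-\theta'\|^2\ge b^2(p-1)/n$, and the exponential in (\ref{hyb}) is at most $n^{-4}$. Summing (\ref{hyb}) over $i$ gives $\|\mathbb M_n-\mathbb M_0\|_{TV}\le C/n$. The treatment effect is $\alpha_1$ throughout $\mathbb M_n$ and $\alpha_0$ throughout $\mathbb M_0$. Hence every estimator errs by at least $\omega^{-s_*}/32$ with probability $1/2-o(1)$ under one of our distributions. This proves the first assertion.

\medskip\noindent{\it Without Condition C3.} Take $g=\Lambda=1/2$, prior coordinates $\pm(p-1)^{-1/2}$, $\omega^2=32\log n$, $a_1=a_2=b\sqrt{p/n}$ and $\alpha_1=0$. The links satisfy Condition C2 because $p\le n^{1-\eta}$. Now $P_{0,\theta}$ does not depend on $\theta$, so the chi-square bound is unchanged, and $\|\theta-\theta'\|\ge1$ outside $\mathcal B$. The same argument applies, with $\alpha_0=b^2p/(2n)$. \done

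\subsection{Proof of Proposition \ref{p1}}
Let $W'$ be an independent copy of $W$. For any square integrable $\phi(U_\theta,W)$,
\[
2E[\Var\{\phi(U_\theta,W)|U_\theta\}]=E\int\{\phi(u,W)-\phi(u,W')\}^2\,\frac{f(u-W^\top\theta|W)f(u-W'^\top\theta|W')}{f_\theta(u)}\,du .
\]
For the first inequality of Condition C3, take $v=\theta_0-\theta$ and $\phi(u,w)=g(u+w^\top v)$. For the second, take $\theta=\theta_0$ and $\phi(u,w)=g'(u)w^\top v$. Restrict to $|u|\le1$ and to the event $\mathcal E$ that the inner products of $W,W'$ with $\theta,\theta_0$ are all at most $M$ in absolute value. Since $f_\theta\le L$, the right side is at least $c(M)E[\{v^\top(W-W')\}^21_{\mathcal E}]$ for some $c(M)>0$. By the Cauchy--Schwarz inequality, this expectation is at least $\{2c-CP(\mathcal E^c)^{1/2}\}\|v\|^2$. That is at least $c\|v\|^2$ for an $M$ depending only on $c$ and $L$. \done

\end{document}
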